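# Worst-Case Breakdown of Boltzmann Machine Learning by Spatial Monte Carlo Integration: A Sharp Exponent for Accuracy and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial Monte Carlo integration (SMCI) gives a deterministic learning rule for Boltzmann machines. Its first-order version has outperformed pseudo-likelihood in experiments, at the same order of cost per update. We determine how far the rule can be guaranteed to work on arbitrary data, for ±1 variables without biases. Let $k$ be the order of the method, $d$ the maximum degree, and $c$ the largest absolute data correlation on a link. The critical scale of $c$ is $d^{-2k/(2k-1)}$. In the first part, we show that if $c$ is at most $1/160$ of this scale, the rule converges geometrically on every graph, and on trees its limit is within $c/20$ of the maximum likelihood estimate. If $c$ may reach five times this scale, there are trees and datasets on which every solution has an arbitrarily large relative error in the maximum norm. In the second part, we show that for fixed $k$ and $0<\alpha<2k/(2k-1)$, reducing the maximum residual of the learning equations by any fixed factor is PPAD-complete on trees with $c\le d^{-\alpha}$, although maximum likelihood is explicit on trees. For $k=1$, reaching a small constant tolerance is also PPAD-hard on graphs of bounded degree with a bounded number of data points.

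**Keywords:** Boltzmann machine; spatial Monte Carlo integration; model error; computational complexity; PPAD

## 1. Introduction

Maximum likelihood estimation (MLE) for a Boltzmann machine [1] requires expectations over exponentially many configurations. Practical algorithms therefore replace the likelihood equations by equations that are cheaper to evaluate. A standard example is maximum pseudo-likelihood estimation (MPLE) [2], whose equations are also cheap to solve.

The $k$-th-order spatial Monte Carlo integration ($k$-SMCI) learning method [3] sums exactly over a region around each link and takes the remaining variables from the data. Yasuda [4] proved that, without model error, the 1-SMCI moment estimates have variance no larger than those of the MPLE. In his experiments, the 1-SMCI solution was closer to the MLE both with and without model error, and one update has the same order of cost in the two methods. He left open whether the method has an objective function and whether solving its equations is a convex problem. Later studies introduced general sum regions, combined SMCI with persistent sampling [5], and combined several SMCI estimators [6].

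Related questions have been studied for other methods. Sutskever and Tieleman [7] showed that the contrastive divergence update is not a gradient, and obtained fixed points of its regularized version from Brouwer's theorem. Bresler, Gamarnik and Shah [8] proved the hardness of recovering parameters from moments on general graphs, and Shin [9] gave an efficient algorithm for approximate belief propagation fixed points on sparse graphs. We know of no published complexity lower bound for the SMCI learning equations.

This paper makes two contributions. The first is to locate, up to an absolute constant factor, the correlation strength at which the $k$-SMCI learning method ceases to approximate the MLE on trees under arbitrary model error. The second is to show that the same exponent separates fast convergence from computational hardness. Beyond it, reducing the initial residual by even one percent is complete for PPAD [10], the class that captures the computation of Brouwer fixed points. Thus, unless PPAD is solvable in polynomial time, the approximate method is harder than the exact problem it replaces. All of our lower bounds use specially constructed data, so they are consistent with the theorems of [4].

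Section 2 defines the learning equations. Section 3 compares their solutions with the MLE, and Section 4 compares their computational cost with that of the MPLE. Section 5 concludes, and the appendices contain the proofs.

## 2. Boltzmann Machine Learning Based on the SMCI Method

### 2.1. Learning Equations

Let $G=(V,E)$ be a simple graph with $n$ nodes and maximum degree $d\ge2$, and let $\partial(i)$ be the set of neighbors of $i$. We consider the Boltzmann machine

$$P(\boldsymbol x\mid\boldsymbol w)\propto\exp\Big(\sum_{(i,j)\in E}w_{ij}x_ix_j\Big),\qquad \boldsymbol x\in\{-1,+1\}^V. \tag{1}$$

A dataset $\mathcal D$ is an explicit list of $N$ configurations, possibly with repetitions, and $\langle\cdot\rangle$ is the average over it. Put $c_{ij}:=\langle x_ix_j\rangle$ and $c:=\max_{(i,j)\in E}|c_{ij}|$. The symbol $\|\cdot\|$ denotes the maximum norm.

For $k\ge1$, the *sum region* $R_{ij}$ consists of the nodes at distance at most $k-1$ from $\{i,j\}$. Define

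$$\rho_{ij}(\boldsymbol x,\boldsymbol w):=\mathrm E[x_ix_j\mid\boldsymbol x_{V\setminus R_{ij}},\boldsymbol w],\qquad \Delta_{ij}(\boldsymbol w):=c_{ij}-\langle\rho_{ij}(\boldsymbol x,\boldsymbol w)\rangle. \tag{2}$$

The $k$-SMCI learning method [3,4] seeks a solution of $\boldsymbol\Delta(\boldsymbol w)=\boldsymbol0$ by the iteration

$$\boldsymbol w^{(T+1)}=\boldsymbol w^{(T)}+\eta\boldsymbol\Delta(\boldsymbol w^{(T)}),\qquad\boldsymbol w^{(0)}=\boldsymbol0. \tag{3}$$

The initial residual is $\|\boldsymbol\Delta(\boldsymbol0)\|=c$. For $0\le\varepsilon<1$, we call $\boldsymbol w\in\mathbb R^E$ an *$\varepsilon$-solution* if

$$\|\boldsymbol\Delta(\boldsymbol w)\|\le\varepsilon c. \tag{4}$$

### 2.2. Explicit Form and Solvability

Write $t_{ij}:=\tanh w_{ij}$. When $k=1$ or $G$ is a tree, the conditional law of $(x_i,x_j)$ in Equation (2) is proportional to $\exp(w_{ij}x_ix_j+ax_i+bx_j)$, with fields $a,b$ that do not depend on $w_{ij}$. For $k=1$,

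$$a=\sum_{l\in\partial(i)\setminus\{j\}}w_{il}x_l,\qquad b=\sum_{l\in\partial(j)\setminus\{i\}}w_{jl}x_l.$$

On a tree, summing out the variables from the outside inward gives $\tanh a=\mu_i$ and $\tanh b=\mu_j$, where

$$\mu_u=x_u\quad(u\notin R_{ij}),\qquad \mu_u=\tanh\sum_v\tanh^{-1}(t_{uv}\mu_v)\quad(u\in R_{ij}). \tag{5}$$

Here $v$ runs over the neighbors of $u$ that are farther from the link $(i,j)$.

Put $\tau:=\tanh a\tanh b$ and $\psi:=\tanh^{-1}\tau$. In both cases,

$$\rho_{ij}=\tanh(w_{ij}+\psi)=t_{ij}+\tau-t_{ij}\tau\rho_{ij}. \tag{6}$$

Since $\psi=\frac12\ln[\cosh(a+b)/\cosh(a-b)]$, it is odd and 1-Lipschitz in each field. In particular, $|\psi|\le|b|$.

We also use the following identity. If a random variable $S$ is symmetric about zero, averaging over $\pm S$ gives

$$\mathrm E\tanh(z+S)=\mathrm E\,\frac{\sinh2z}{\cosh2z+\cosh2S}=\omega\tanh z,\qquad 1-\mathrm E S^2\le\omega\le1, \tag{7}$$

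where $\omega=\mathrm E[(1-\tanh^2S)/(1-\tanh^2z\tanh^2S)]$.

On a tree, the products $x_ix_j$ on different links are independent under Equation (1). The MLE therefore exists exactly when $c<1$, and then $w^{\rm MLE}_{ij}=\tanh^{-1}c_{ij}$. The same condition governs the SMCI equations.

**Proposition 1.** *On a tree, the $k$-SMCI equations have a solution if and only if $c<1$. For fixed $0<\varepsilon<1$, finding an $\varepsilon$-solution on a tree with $c<1$ belongs to PPAD.*

Appendix A contains the proof.

## 3. Comparison of the SMCI Learning Method and the MLE

Define

$$\alpha_k:=\frac{2k}{2k-1}.$$

The reason for this exponent can be seen in Equation (6). If the couplings are of order $c$, each field can be of order $(dc)^k$. The correction $\psi$ can then be of order $(dc)^{2k}$, which matches $c$ when $c=d^{-\alpha_k}$.

### 3.1. Below the Critical Scale

**Theorem 1.** *Let $k\ge1$ and $0<\eta\le1$. For every graph and dataset with $c\le d^{-\alpha_k}/160$, the iteration in Equation (3) satisfies*

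$$\|\boldsymbol\Delta(\boldsymbol w^{(T)})\|\le(1-\eta/2)^Tc.$$

*It converges to a solution $\boldsymbol w^*$, which is the only solution with $\|\boldsymbol w\|\le2c$. If the graph is a tree, then*

$$\|\boldsymbol w^*-\boldsymbol w^{\rm MLE}\|\le2(2dc)^{2k}\le c/20.$$

Appendix B contains the proof. The theorem makes no assumption on how the data were generated.

### 3.2. Above the Critical Scale

**Theorem 2.** *For every $k\ge1$ and $L>0$, there are a tree and a dataset with $0<c\le5d^{-\alpha_k}$ such that the $k$-SMCI equations are solvable, and every solution satisfies*

$$\|\boldsymbol w-\boldsymbol w^{\rm MLE}\|\ge Lc.$$

Appendix C contains the proof. In these examples, all link correlations equal $c$, so every MLE coupling is approximately $c$. The conclusion concerns every solution, and no choice of initial point or solver avoids it.

Theorems 1 and 2 determine the range of bounded worst-case relative error on trees up to a factor independent of $k$ and $d$. This range ends far inside the usual high-temperature regime $c\ll1/d$. For the 1-SMCI learning method, it ends at order $1/d^2$.

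## 4. Comparison with the MPLE from a Computational Point of View

For the MPLE, the analogue of Equation (4) is easy to achieve on every graph. The averaged log-pseudo-likelihood is nonpositive, equals $-n\ln2$ at the origin, and has a Hessian of spectral norm at most $2d$. Its gradient at the origin is $(2c_{ij})$. Gradient ascent with step $1/(2d)$ therefore reduces the maximum norm of the gradient by a factor $\varepsilon$ within $O(nd/(\varepsilon c)^2)$ steps. This number is polynomial in the input size, because $c\ge1/N$ unless $c=0$.

### 4.1. Trees

**Theorem 3.** *Fix $k\ge1$, $0<\alpha<\alpha_k$ and $0<\varepsilon<1$. Given a tree and a dataset with $c\le d^{-\alpha}$, finding an $\varepsilon$-solution of the $k$-SMCI equations is PPAD-complete. This holds even if the tree has depth $k+1$ and all link correlations are equal.*

Appendix D contains the proof. The degree $d$ is part of the input and is unbounded in this theorem.

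Both parameter ranges are sharp. For $\varepsilon=1$, the origin satisfies Equation (4). For $\alpha>\alpha_k$ and all sufficiently large $d$, Theorem 1 gives an $\varepsilon$-solution after a constant number of updates, each of which takes polynomial time on a tree.

Theorem 3 also addresses the search for an objective function raised in [4]. Suppose that we had a function $F$ and an update rule, both computable in polynomial time on coupling vectors of a fixed polynomial bit length. Suppose also that the update strictly increased $F$ whenever Equation (4) failed. By definition, finding an $\varepsilon$-solution would then reduce to a problem in the local search class PLS [11]. Theorem 3 would give $\mathrm{PPAD}\subseteq\mathrm{PLS}$. Unless this inclusion holds, no such objective function exists, whether concave or not.

### 4.2. Graphs of Bounded Degree

When cycles are allowed, the first-order method is hard without large degrees or large datasets.

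**Theorem 4.** *There are constants $d_0$, $N_0$ and $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given a graph with $d\le d_0$ and a dataset with $N\le N_0$ whose 1-SMCI equations are promised to have an exact solution, find an $\varepsilon_0$-solution.*

Appendix E contains the proof. On these instances one update costs $O(n)$ operations, so the difficulty lies entirely in solving the equations.

## 5. Conclusions

We have shown that the exponent $2k/(2k-1)$ governs both the worst-case accuracy and the complexity of $k$-SMCI learning on trees. Sufficiently below the critical scale, the method converges quickly to a point near the MLE, whatever the data. A constant factor above it, every solution can be inaccurate. A polynomial factor above it, any fixed reduction of the residual is PPAD-complete. Raising the order moves this boundary toward $1/d$, but no fixed order reaches that scale.

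Several issues remain. We have not determined the best constant between those of Theorems 1 and 2, or the complexity on trees at a large constant multiple of the critical scale. The constants in Theorem 4 are far from practical values. Finally, our lower bounds do not apply to typical samples from the learning model, or to variants that draw the boundary variables from a Markov chain [5].

## Appendix A. Proof of Proposition 1

Since $|\rho_{ij}|<1$, there is no solution when $c=1$. Suppose that $c<1$. Then $c\le1-2/N\le\tanh N$.

Root the tree. For a link $e=(i,j)$ with child $j$, let $n_e$ be the number of nodes in the subtree of $j$. Consider the box $|w_e|\le Nn_e$ and the map $\Phi(\boldsymbol w):=\boldsymbol w+\boldsymbol\Delta(\boldsymbol w)$. In this box, Equation (5) gives

$$|\psi|\le|b|\le\sum_{v\text{ child of }j}|w_{jv}|\le N(n_e-1).$$

Hence $\Delta_e\le0$ when $w_e=Nn_e$, and $\Delta_e\ge0$ when $w_e=-Nn_e$. By Equation (6), $\Phi_e$ is nondecreasing in $w_e$. Thus $\Phi$ maps the box into itself, and Brouwer's theorem gives a solution.

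The partial derivatives of $\rho_e$ are covariances of ±1 variables, so $\Phi$ is $(|E|+1)$-Lipschitz. Equation (5) evaluates it to any required precision in polynomial time. For an efficiently computable self-map of a box with a polynomial Lipschitz constant, finding $\boldsymbol w$ with $\|\Phi(\boldsymbol w)-\boldsymbol w\|\le\delta$ belongs to PPAD [10,12]. We take $\delta=\varepsilon c$ if $c>0$, and return $\boldsymbol0$ otherwise. ∎

## Appendix B. Proof of Theorem 1

We first bound covariances by a sum over cycles. The argument uses a two-replica version of the Edwards–Sokal coupling [13,14].

**Lemma B1.** *Consider a model of the form (1) on a loopless multigraph, with couplings $|J_g|\le\beta$. Let $\phi_g$ be the product of the two variables on link $g$. For distinct links $e,f$,*

$$|\mathrm{Cov}(\phi_e,\phi_f)|\le2\sum_{C\ni e,f}(4\beta)^{|C|-2},$$

*where $C$ runs over the cycles containing both links.*

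*Proof.* Take two independent configurations, with link variables $\phi_g$ and $\phi'_g$. Set

$$H_g:=2|J_g|+J_g(\phi_g+\phi'_g)\in[0,4\beta].$$

Given the configurations, put each link $g$ into a random set $U$ independently with probability $1-e^{-H_g}\le4\beta$. Given $U$, the joint law of the configurations is proportional to $\prod_{g\in U}(e^{H_g}-1)$.

Partition the links of $U\cup\{e,f\}$ into blocks, where two distinct links share a block exactly when they lie on a common cycle. For uniform configurations, the link variables are uniform subject to having product one around each cycle. Different blocks are therefore independent. The conditional weight factorizes over links, so they remain independent given $U$.

If $e$ and $f$ lie in different blocks, then $\phi_e-\phi'_e$ and $\phi_f-\phi'_f$ are conditionally independent. Each has conditional mean zero, by exchanging the configurations. Since

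$$\mathrm{Cov}(\phi_e,\phi_f)=\tfrac12\mathrm E[(\phi_e-\phi'_e)(\phi_f-\phi'_f)],$$

its absolute value is at most twice the probability that $C\setminus\{e,f\}\subseteq U$ for some cycle $C\ni e,f$. A union bound finishes the proof. ∎

Now let $\|\boldsymbol w\|\le2c$, and fix a data point and a link $e=(i,j)$. Merge all nodes outside $R_{ij}$ into one ghost node, discarding the links among them. Give each link $(u,v)$ with $u\in R_{ij}$ and $v\notin R_{ij}$ the coupling $w_{uv}x_v$.

The conditional law in Equation (2) is the resulting model with the ghost variable fixed to $+1$. By global sign symmetry, fixing it does not affect the law of the link variables. Thus $|\partial\rho_e/\partial w_f|=|\mathrm{Cov}(\phi_e,\phi_f)|$ for retained links $f$, and the derivative is zero for discarded links.

At most $d^{\ell-2}$ cycles of length $\ell\ge3$ contain $e$ and avoid the ghost. A cycle containing both consists of $e$ and two paths to the ghost, of lengths $\ell_1,\ell_2\ge k$. There are at most $d^{\ell_1+\ell_2}$ such cycles.

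Put $\kappa:=8dc$. The hypothesis gives $\kappa\le1/20$ and $d\kappa^{2k-1}\le20^{-(2k-1)}$. Lemma B1 yields

$$\begin{aligned}\sum_{f\ne e}\Big|\frac{\partial\rho_e}{\partial w_f}\Big|&\le2\sum_{\ell\ge3}(\ell-1)\kappa^{\ell-2}+2d\sum_{\ell_1,\ell_2\ge k}(\ell_1+\ell_2)\kappa^{\ell_1+\ell_2-1}\\&\le2\{(1-\kappa)^{-2}-1\}+\frac{4kd\kappa^{2k-1}}{(1-\kappa)^3}<0.22+0.24.\end{aligned}$$

Moreover, $\partial\rho_e/\partial w_e=1-\rho_e^2$, and conditioning on all variables except $x_i$ shows that $|\rho_e|\le2dc\le1/80$. Averaging over the data, we find that the Jacobian $\boldsymbol\Delta'$ satisfies

$$\|I+\boldsymbol\Delta'(\boldsymbol w)\|\le1/2\qquad(\|\boldsymbol w\|\le2c)$$

in the induced matrix norm. Hence $\boldsymbol w+\boldsymbol\Delta(\boldsymbol w)$ is $\frac12$-Lipschitz on this box and has at most one fixed point there.

If two consecutive iterates lie in the box, integrating $\boldsymbol\Delta'$ between them shows that the norm of the residual is multiplied by at most $1-\eta/2$. By induction,

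$$\|\boldsymbol w^{(T)}\|\le2c\{1-(1-\eta/2)^T\},\qquad\|\boldsymbol\Delta(\boldsymbol w^{(T)})\|\le c(1-\eta/2)^T.$$

The increments are summable, so the iteration converges to a solution in the box.

On a tree, convexity of $\tanh^{-1}$ on $[0,1)$ and Equation (5) give $|\mu_u|\le\sum_v|w_{uv}||\mu_v|$. Hence $|\tau|\le(2dc)^{2k}$ and $|\psi|\le2(2dc)^{2k}$. The equation $c_{ij}=\langle\tanh(w^*_{ij}+\psi)\rangle$ now implies

$$|w^*_{ij}-\tanh^{-1}c_{ij}|\le2(2dc)^{2k}\le\frac{4c}{80^{2k-1}}\le\frac c{20}.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 2

The following construction is also used for Theorem 3. It makes the couplings at the root of a tree simulate a recurrent network.

### C.1. The Tree and the Dataset

A *network* with $m$ units is an integer $m\times m$ matrix $A$ with $A_{pp}=0$ and $\sum_q|A_{pq}|\le3$ for every $p$. Given a network and positive integers $K,M$ with $m\mid K$, put

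$$B:=KM^{2k-1},\qquad\theta:=\frac1{BM}=\frac1{KM^{2k}}.$$

Let $G$ be the complete $B$-ary tree of depth $k+1$ with root $o$, so that $d=B+1$. Split the children of $o$ into groups $I_1,\dots,I_m$ of equal size. We call the subtree of a child $i$ *branch $i$*.

Define a distribution $Q$ as follows, using independent randomness in the four steps.

1. Choose $q\in\{1,\dots,m\}$ uniformly.
2. For each depth $0,\dots,k-1$, give all nodes of that depth a common uniform sign, independently across depths.
3. Give all depth-$k$ nodes of branch $i$ a common value $\xi_i$. For $i\in I_q$, set $\xi_i=+1$. For the other branches, set $\xi_i=g_0(-1)^{g\cdot\ell_i}$. Here the $\ell_i$ are fixed distinct strings of $\lceil\log_2B\rceil$ bits, $g$ is a uniform string, and $g_0$ is a uniform sign.
4. Choose $\zeta\in\{1,\dots,6\}$ uniformly. For $i\in I_p$, give all leaves of branch $i$ the value $y_i=+1$ if $\zeta\le3-A_{pq}$, and $y_i=-1$ otherwise.

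Given $q$, the variables $\xi_i$ with $i\notin I_q$ are pairwise uncorrelated, and their joint law is invariant under a global sign change. Also, $y_i$ is independent of all the $\xi_j$ and has mean $-A_{pq}/3$.

Every link has correlation zero under $Q$. For links whose upper end has depth at most $k-1$, this follows from step 2. For leaf links, it follows because, given $q$, either $\xi_i$ has mean zero or $y_i$ has mean $-A_{qq}/3=0$.

The distribution $Q$ is the empirical distribution of a list of $N_1=O(2^kmB)$ configurations. Let $\mathcal D$ consist of $1/\theta-1$ copies of this list and $N_1$ copies of the all-plus configuration. Then $c_{ij}=\theta$ on every link.

### C.2. The Simulated Network

Fix $k$ and $0\le\varepsilon<1$. In the next lemma, $o(1)$ refers to $K^2/M\to0$ and is uniform over networks, $\varepsilon$-solutions and indices. Quantities written as $\Theta(\cdot)$ are positive. All implied constants depend only on $k$ and $\varepsilon$.

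**Lemma C1.** *Every $\varepsilon$-solution determines numbers $z_1,\dots,z_m$, computable in polynomial time to any fixed precision, such that*

$$z_p=h_p+\lambda_p\sum_qA_{pq}(1+o(1))\tanh z_q, \tag{C1}$$

*where $h_p=\Theta(M^{-k}/m)$ and $\lambda_p=\Theta(K/m^2)$. Moreover, $|z_p|=O(M^{-k}\|\boldsymbol w\|/\theta)$. If $\varepsilon=0$, then $\lambda_p=(1+o(1))K/(3m^2)$.*

*Proof.* Consider first a link not incident to the root. The whole subtree below it lies in its sum region, so Equation (5) gives a zero field on that side. Hence $\rho_e=t_e$, and

$$(1-\varepsilon)\theta\le t_e\le(1+\varepsilon)\theta. \tag{C2}$$

Now consider a link $(o,i)$ and write $t_i:=t_{oi}$. The boundary of its sum region lies at depth $k+1$ in branch $i$ and at depth $k$ in the other branches. Let $\beta_i$ be the value at $i$ of the upward recursion (5), started from $+1$ at depth $k+1$. Define $\gamma_i$ in the same way, starting from depth $k$. Thus $\gamma_i=1$ if $k=1$.

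By Equation (C2) and $B\theta=1/M$, one step of the recursion takes values in an interval $[v,v']\subset(0,1]$ to a value between $(1-\varepsilon-o(1))v/M$ and $(1+\varepsilon+o(1))v'/M$. Therefore

$$\beta_i=\Theta(M^{-k}),\qquad\gamma_i=\Theta(M^{1-k}),$$

with leading factors $1+o(1)$ if $\varepsilon=0$. Since the recursion is odd, the fields for $(o,i)$ are

$$a=\sum_{j\ne i}u_j\xi_j,\qquad\tanh b=\beta_iy_i,\qquad u_j:=\tanh^{-1}(t_j\gamma_j).$$

Define $z_p:=\sum_{j\in I_p}u_j$.

Equation (6) gives $|\rho_{oi}-t_i|\le2\beta_i$. Since $|\langle\rho_{oi}\rangle|\le2\theta$, each of $t_i$, $\tau$ and $\rho_{oi}$ is $O(M^{-k})$. Consequently,

$$\rho_{oi}=t_i+\tau+O(M^{-3k})=t_i+\tau+o(\theta). \tag{C3}$$

We also have $u_i=\tilde\gamma_it_i$ with $\tilde\gamma_i=(1+o(1))\gamma_i$. This gives $u_i=O(K/B)$ and the stated bound on $|z_p|$.

Let $i\in I_p$. The all-plus configuration contributes $O(\theta\beta_i)=o(\theta)$ to $\langle\tau\rangle$. Under $Q$, the choice $q=p$ contributes zero. For $q\ne p$, we have $a=z_q+S$, where $S$ is symmetric and

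$$\mathrm ES^2\le\sum_ju_j^2=O(K^2/B)=o(1).$$

Equations (7) and (C3), together with the conditional independence of $a$ and $y_i$, give

$$t_i=\theta_i+\frac{(1-\theta)\beta_i}{3m}\sum_qA_{pq}\,\omega_{iq}\tanh z_q,$$

where $\omega_{iq}=1-o(1)$ and $\theta_i=\theta-\Delta_{oi}+o(\theta)$. Because $\varepsilon<1$, we have $\theta_i=\Theta(\theta)$.

Multiplying by $\tilde\gamma_i$ and summing over $I_p$ yields Equation (C1), with

$$h_p=\sum_{i\in I_p}\tilde\gamma_i\theta_i,\qquad\lambda_p=\frac{1-\theta}{3m}\sum_{i\in I_p}\tilde\gamma_i\beta_i.$$

The stated estimates follow from $|I_p|=B/m$. ∎

### C.3. Completion of the Proof

Take $m=2$, $A_{12}=A_{21}=3$, $K=4$ and $\varepsilon=0$. For large $M$,

$$c=\theta=4^{1/(2k-1)}B^{-\alpha_k}\le5d^{-\alpha_k}.$$

A solution exists by Proposition 1.

Suppose that, for infinitely many $M$, some solution has $\|\boldsymbol w\|\le(L+2)\theta$. Then $z_1,z_2=O(M^{-k})$. Since $3\lambda_p=1+o(1)$, Equation (C1) becomes

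$$z_1=h_1+z_2+o(M^{-k}),\qquad z_2=h_2+z_1+o(M^{-k}).$$

Adding these equations contradicts $h_1,h_2=\Theta(M^{-k})$. Hence, for large $M$, every solution has $\|\boldsymbol w\|>(L+2)\theta$. Since $\|\boldsymbol w^{\rm MLE}\|\le2\theta$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

### D.1. A Hard Problem on Networks

We use the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos, which is PPAD-complete [15, Theorem 2.1]. An instance consists of nodes and gates, with cycles allowed. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

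In a network, draw an arc $q\to p$ when $A_{pq}\ne0$, and call a unit without incoming arcs a *source*. A vector $\boldsymbol s\in[-1,1]^m$ is *consistent* if $s_p\ge0.95$ at every source and, at every other unit and for both signs,

$$\pm(A\boldsymbol s)_p\ge0.7\quad\Longrightarrow\quad\pm s_p\ge0.95.$$

**Lemma D1.** *Finding a vector within $0.01$ of a consistent vector is PPAD-hard. This holds even if $|A_{pq}|\le2$ and the arcs, with directions ignored, form a simple graph of maximum degree at most five and girth at least six.*

*Proof.* Give each circuit node a unit and a private source. A *copy unit* has one incoming arc, of weight one. Distribute each circuit node to the gates that read it through a binary tree of copy units. Then insert a path of six further copy units before each gate input.

Below, $u$ and $v$ denote the ends of these paths, and $*$ denotes the private source of the output $p$ in question. For the output of a NOR gate, set

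$$(A\boldsymbol s)_p=-s_u-s_v-s_*.$$

For the two outputs of a PURIFY gate, set $(A\boldsymbol s)_p$ equal to $2s_u+s_*$ and $2s_u-s_*$, respectively. All degrees are at most five. Removing the arcs of the inserted paths leaves a forest, so the girth is at least six.

Let $\tilde{\boldsymbol s}$ be within $0.01$ of a consistent vector, and clip it to $[-1,1]^m$. Then $\tilde s_p\ge0.9$ at sources, and $\pm(A\tilde{\boldsymbol s})_p\ge0.8$ implies $\pm\tilde s_p\ge0.9$. Label a unit $1$ if $\tilde s_p\ge0.9$, label it $0$ if $\tilde s_p\le-0.9$, and label it $\bot$ otherwise.

Copy units preserve the labels $0$ and $1$. The NOR expression is at least $0.8$ if both inputs are $0$, and at most $-0.8$ if some input is $1$. Both PURIFY expressions are at least $0.8$ on input $1$, and at most $-0.8$ on input $0$. Finally, the first is at least $0.9$ if $\tilde s_u\ge0$, and the second is at most $-0.9$ if $\tilde s_u\le0$. All gate rules therefore hold. ∎

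### D.2. Completion of the Proof

Membership in PPAD follows from Proposition 1. For hardness, take a network from Lemma D1 with $n_0$ units. By taking disjoint copies, we may assume that $n_0$ exceeds any given constant.

The terms $h_p$ in Equation (C1) are too small to drive the sources, so we amplify one of them. Add a chain of $n_0$ units, numbered $1,\dots,n_0$, with arcs $l-1\to l$ of weight one. Add an arc of weight one from the end of the chain to each original source. The new network has $m=2n_0$ units.

Choose an integer $\nu\ge7$, depending only on $k$ and $\alpha$, such that

$$\frac{3+2k\nu}{3+(2k-1)\nu}>\alpha.$$

Apply the construction of Appendix C with $K=m^3$ and $M=m^\nu$. The tree and dataset can be built in polynomial time, and $K^2/M\le1/m$. Since $c=m^{-(3+2k\nu)}$ and $d=m^{3+(2k-1)\nu}+1$, we have $c\le d^{-\alpha}$ for large $m$.

Take any $\varepsilon$-solution. Lemma C1 gives $\lambda_p=\Theta(m)$ and $h_p=\Theta(m^{-k\nu-1})$. Along the chain, $z_1=h_1>0$, and for large $m$,

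$$z_l\ge4\tanh z_{l-1}\ge\min\{2z_{l-1},3\}.$$

Since $2^{n_0-1}h_1\ge3$ for large $n_0$, we obtain $z_{n_0}\ge3$. The same inequality then gives $z_p\ge3$ at every original source.

Put $s_p:=\tanh z_p$. The original sources have $s_p\ge0.95$. At every other original unit, Equation (C1) reads

$$z_p=o(1)+\lambda_p\{(A\boldsymbol s)_p+o(1)\}.$$

Because $\lambda_p=\Theta(m)$, the restriction of $\boldsymbol s$ to the original network is consistent for large $m$. Computing it to within $0.01$ completes the reduction. ∎

## Appendix E. Proof of Theorem 4

Take a network from Lemma D1. Let $M$ be a large integer, and put $r:=M^3$ and $\theta:=M^{-2}$. In this appendix, $o(1)$ refers to $M\to\infty$ and is uniform over networks. At the end, $M$ is fixed as an absolute constant.

### E.1. The Graph and the Dataset

Replace each unit $p$ by a set $V_p$ of $r$ *core nodes*. For each arc $q\to p$, join every node of $V_q$ to every node of $V_p$ by a *core link*. Attach $r$ leaves to each core node of a source, and one leaf to each other core node. The graph is triangle-free and has $d\le6r$.

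For $i\in V_q$, let $\mathrm{In}(i)$ be the set of leaves of $i$ if $q$ is a source, and $\bigcup_{q'\to q}V_{q'}$ otherwise. Define

$$z_i:=\sum_{l\in\mathrm{In}(i)}w_{il},\qquad s_q:=\frac1r\sum_{i\in V_q}\tanh z_i.$$

Greedily color the units with $\chi:=5^6$ colors so that distinct units of one color are at distance at least six. For each color $\gamma\in\{1,\dots,\chi\}$, define a product distribution $Q_\gamma$ by making two prescriptions for every unit $q$ of that color:

- The variables in $\mathrm{In}(i)$, for $i\in V_q$, equal $+1$.
- For each arc $q\to p$, the leaves attached to $V_p$ have mean $-A_{pq}/2$.

Call these variables *biased*. All others are uniform. Let $Q_0$ be the distribution in which the core variables are independent and uniform, and each leaf copies its parent. We use the mixture

$$\theta Q_0+\frac{1-\theta}{\chi}\sum_{\gamma=1}^{\chi}Q_\gamma.$$

Under $Q_\gamma$, no link has two biased ends. The mixture therefore has correlation $\theta$ on leaf links and zero on core links, so $c=\theta$.

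A dataset of constant size gives the same equations. Indeed, $\Delta_{ij}$ depends only on the law of the variables in $\partial(i)\cup\partial(j)$, and these nodes are pairwise within distance three. Partition the nodes into $F:=(6r)^3+1$ classes so that nodes within distance three lie in different classes. Give each class one independent random variable, uniform on four values. Generate each node from the variable of its class, except that leaves still copy their parents under $Q_0$. This is possible because all single-node probabilities are multiples of $1/4$, and it preserves the required local laws. The resulting mixture is represented by $N=\chi M^24^F$ data points.

### E.2. The Fields

Consider a core link $(i,j)$ with $i\in V_q$, $j\in V_p$ and $q\to p$. Its fields $a$ and $b$ are independent under each component of the mixture. Call a sum of independent uniform signs, weighted by couplings at one node, a *noise sum*. There are three cases.

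1. Under $Q_0$, the field $b$ is a noise sum.
2. Under $Q_\gamma$, where $\gamma$ is not the color of $q$, at least one field is a noise sum.
3. Under $Q_\gamma$, where $\gamma$ is the color of $q$, we have $a=z_i+S$ and $b=w_{jj'}x_{j'}+S'$. Here $j'$ is the leaf of $j$, and $S,S'$ are noise sums independent of each other and of $x_{j'}$.

Case 1 holds because $j$ has only one leaf. For the other cases, consider a unit $q_0$ of color $\gamma$. Its prescriptions give biased neighbors only to the core nodes of three kinds of units: $q_0$ itself, its out-neighbors, and the other neighbors of its in-neighbors. By the girth condition, the only arcs among these units are those leaving $q_0$. By the distance condition, the sets of units arising from different $q_0$ are disjoint and nonadjacent. This gives cases 2 and 3.

Let $\theta_+$ be the largest absolute leaf coupling. In every case, the oddness and Lipschitz property of $\psi$ show that it differs by at most $\theta_+$ from a symmetric random variable. Equation (7) then implies, for each component and both signs,

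$$\pm w_{ij}\ge\theta_+\quad\Longrightarrow\quad\pm\mathrm E\rho_{ij}\ge0. \tag{E1}$$

On a leaf link, $\Delta_e=\theta-t_e$. Fix all leaf couplings at $\tanh^{-1}\theta$. By Equation (E1) and the monotonicity used in Appendix A, the map $\boldsymbol w+\boldsymbol\Delta(\boldsymbol w)$ preserves the box of core couplings $|w_{ij}|\le\tanh^{-1}\theta$. An exact solution therefore exists.

### E.3. Decoding an Approximate Solution

Put $\varepsilon_0:=2^{-6r-1}\theta$ and take any $\varepsilon_0$-solution. Every leaf coupling equals $(1+o(1))\theta$, so $\theta_+\le2\theta$.

Let $W$ be the largest absolute core coupling, attained on $(i,j)$. Suppose that $W\ge3\theta$. Under $Q_0$, the field $b$ is a noise sum with at most $6r$ coefficients, each at most $W$ in absolute value. Choosing each sign to oppose the running sum keeps that sum in $[-W,W]$. Hence $|\psi|\le|b|\le W$ with probability at least $2^{-6r}$. Since $\psi$ is symmetric under $Q_0$, Equation (7) gives

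$$|\mathrm E_{Q_0}\rho_{ij}|\ge2^{-6r-1}\tanh2W>\varepsilon_0.$$

By Equation (E1), no component has the opposite sign. Thus $|\Delta_{ij}|>\varepsilon_0\theta$, a contradiction.

All couplings are therefore below $3\theta$ in absolute value. Every noise sum has variance $O(r\theta^2)=o(1)$, so $\mathrm E|\tau|=o(1)$ in each component. Equation (6) gives

$$\mathrm E\rho_{ij}=w_{ij}+\mathrm E[\tanh a]\,\mathrm E[\tanh b]+o(\theta).$$

The product vanishes in cases 1 and 2. In case 3, Equation (7) shows that it equals $-\frac12\theta A_{pq}\tanh z_i+o(\theta)$. Since $c_{ij}=0$ and $\Delta_{ij}=o(\theta)$, we obtain

$$w_{ij}=\frac{\theta}{2\chi}\{A_{pq}\tanh z_i+o(1)\}.$$

Summing over $i\in\mathrm{In}(j)$ gives, for every non-source $p$ and every $j\in V_p$,

$$z_j=\frac{M}{2\chi}\{(A\boldsymbol s)_p+o(1)\}.$$

For a core node $i$ of a source, $z_i=(1+o(1))M$. Hence $\boldsymbol s$ is consistent once $M$ is a sufficiently large absolute constant. Fixing such an $M$ fixes $d_0$, $N_0$ and $\varepsilon_0$, and Lemma D1 completes the proof. ∎
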